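# On the construction of deflation subspaces for nonsymmetric matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Frank and Vuik bounded the effective condition number of a deflated symmetric positive definite matrix by means of a semidefinite splitting. We extend their bound to all real matrices with positive definite symmetric part, in a form that can profit from convection. For nonsingular $n\times n$ matrices with positive diagonal that are diagonally dominant by rows and by columns, we then show that a nearly optimal splitting always exists. After diagonal scaling, deflation with $O(k)$ suitable subdomains, not necessarily connected, gives the effective condition number $O(\log(2\min\{k,n/k\})/\sigma_{k+1})$, where $\sigma_{k+1}$ is the $(k+1)$st smallest singular value. GMRES gains a digit within a number of steps of the same order. The logarithm is sharp for this class, and it can be dropped if $\sigma_i/\sigma_{k+1}$ grows at least like a fixed positive power of $i/k$.

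*Mathematics Subject Classification:* 65F08, 65F10, 65N55

*Keywords and Phrases:* deflation, nonsymmetric systems, singular values, aggregation, GMRES

## 1. Background: deflation with and without symmetry

Krylov methods for $Ax=b$ are slowed down by the directions in which $A\in\mathbb R^{n\times n}$ is nearly singular, and deflation treats these directions by a small direct solve. Suppose that $H=(A+A^T)/2$ is positive definite and that $Z\in\mathbb R^{n\times m}$ has rank $m<n$. Then $A_c=Z^TAZ$ is nonsingular, and we put

$$P=I-AZA_c^{-1}Z^T,\qquad Q=I-ZA_c^{-1}Z^TA. \tag{1.1}$$

One iterates on $PA\tilde x=Pb$ and returns $x=ZA_c^{-1}Z^Tb+Q\tilde x$. The residuals of the two systems coincide.

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are numbered in nondecreasing order. We write $\|\cdot\|$ for the 2-norm and $\preceq$ for the semidefinite order. The letter $c$ denotes positive absolute constants, which may change from line to line. The effective condition number is

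$$\kappa_{\rm eff}(PA)=\sigma_n(PA)/\sigma_{m+1}(PA).$$

Frank and Vuik [7, Lemma 2.3] consider a symmetric $A=A^*+C$, where $A^*$ and $C$ are symmetric positive semidefinite and $A^*$ has null space $\operatorname{span}\{Z\}$. (The star does not denote an adjoint.) They prove

$$\lambda_i(A^*)\le\lambda_i(PA)\le\lambda_i(A^*)+\lambda_{\max}(PC),\qquad \kappa_{\rm eff}(PA)\le\frac{\lambda_n(A)}{\lambda_{m+1}(A^*)}. \tag{1.2}$$

For the piecewise constant vectors of Nicolaides [13], $A^*$ consists of local Neumann problems. The result does not cover nonsymmetric matrices, as its authors point out. It also leaves open how good a splitting one can hope to find.

In the symmetric case, Kahl and Rittich [8] express $\lambda_{m+1}(PA)$ exactly through a weak approximation constant, and Napov and Notay [12] use local bounds to steer aggregation. The work closest to ours is that of Notay. He reduces the two-grid analysis of M-matrices with nonnegative row and column sums to that of their symmetric part [14], and he obtains rigorous estimates for nonnormal problems from the field of values [15]. Spillane and Szyld [18, 19] analyze deflated GMRES in terms of the field of values, with spectral deflation spaces. Singular vectors guide the nonsymmetric multigrid theory of [10], and optimal transfer operators, which are in general dense, are identified in [1, 11]. For Markov chains, Chatterjee [6] showed that time averages are governed by a singular value of the generator, which can be far larger than the spectral gap of its symmetric part.

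This article improves (1.2) in two steps. Theorem 2.2 removes the symmetry assumption and splits $H+tA^TA$, for any $t\ge0$. On a convection model problem with $n/m$ unknowns per subdomain, it gives $O((n/m)^{2/3})$ GMRES steps per digit. The reciprocal distance of the field of values from the origin is at least of order $n/m$ for this problem, whatever $Z$ is chosen.

Theorem 4.4 then constructs a splitting for every nonsingular matrix with positive diagonal that is diagonally dominant by rows and columns. It follows that, after diagonal scaling and for $k\le n/3$, $O(k)$ possibly disconnected subdomains match the best $k$ deflation vectors up to a factor $O(\log(2\min\{k,n/k\}))$ in $\kappa_{\rm eff}$. We know of no earlier comparison of this kind for nonsymmetric matrices. Section 5 shows that neither this factor nor our GMRES estimate can be improved in order.

## 2. A condition number bound without symmetry

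The role of $\lambda_n(A)$ in (1.2) will be played by

$$\beta=\max_{v\ne0}\frac{\|Av\|^2}{v^THv},$$

which equals $\lambda_n(A)$ when $A$ is symmetric. One preparatory lemma is needed.

**Lemma 2.1** *The matrix $B=PA$ has null space $\operatorname{span}\{Z\}$ and range $\operatorname{span}\{Z\}^\perp$. If $v=Qx$, then*

$$Bx=Av,\qquad x^TBx=v^THv. \tag{2.1}$$

*Moreover, $\|I-2B/\beta\|\le1$ and $\|B\|\le\beta$.*

**Proof.** By (1.1), $B=AQ$ and $Z^TB=0$, and the null space of $Q$ is $\operatorname{span}\{Z\}$. This determines the null space and range of $B$. Since $x-v\in\operatorname{span}\{Z\}$, we have $x^TBx=v^TBx=v^TAv$, which proves (2.1). Hence $\|Bx\|^2\le\beta\,x^TBx$. This gives $\|B\|\le\beta$, and it is equivalent to $\|x-2Bx/\beta\|\le\|x\|$. □

**Theorem 2.2** *Let $H$ be positive definite and $t\ge0$. Suppose that*

$$H+tA^TA=A^*+C, \tag{2.2}$$

*where $A^*$ and $C$ are symmetric positive semidefinite and $A^*$ has null space $\operatorname{span}\{Z\}$. Let $\sigma_i^*$ be the nonnegative solution of $s+ts^2=\lambda_i(A^*)$. Then $B=PA$ satisfies*

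$$\tfrac12(B+B^T)+tB^TB=A^*+Q^TCQ, \tag{2.3}$$

*and*

$$\sigma_i^*\le\sigma_i(PA)\le\beta\quad(1\le i\le n),\qquad \kappa_{\rm eff}(PA)\le\beta/\sigma^*_{m+1}. \tag{2.4}$$

**Proof.** By (2.1), the quadratic form of the left side of (2.3) at $x$ equals $v^T(H+tA^TA)v$, with $v=Qx$. As $A^*(x-v)=0$, this is $x^TA^*x+v^TCv$, and (2.3) follows.

Let $x$ be a unit vector in the span of the first $i$ right singular vectors of $B$. Then (2.3) gives $x^TA^*x\le\sigma_i(B)+t\sigma_i(B)^2$. By the min-max principle the same number bounds $\lambda_i(A^*)$, so $\sigma_i^*\le\sigma_i(B)$. The upper bound is in Lemma 2.1. □

For symmetric $A$ and $t=0$, we have $Q^TCQ=PA-A^*=PC$. Thus (2.3), (2.4) and Weyl's inequality contain all of (1.2).

Singular values alone do not control GMRES for general matrices. Together with $\beta$ they do. The proof uses the averaging argument of the mean ergodic theorem, as in [6, Lemma 3.1].

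**Lemma 2.3** *Let $\bar\kappa\ge\beta/\sigma_{m+1}(PA)$. Then $j$ steps of GMRES on $PA\tilde x=Pb$ give $\|r_j\|\le\bar\kappa\|r_0\|/(j+1)$. Consequently GMRES, either full or restarted every $\lfloor e\bar\kappa\rfloor$ steps, reduces the residual by a factor $\varepsilon\in(0,1)$ within $e\bar\kappa\lceil\ln(1/\varepsilon)\rceil$ steps.*

**Proof.** All residuals lie in $\operatorname{span}\{Z\}^\perp$. On this space $B$ is invertible, with $\|B^{-1}\|=1/\sigma_{m+1}(B)$, and $U=I-2B/\beta$ is a contraction. The polynomial $g(z)=\frac1{j+1}\sum_{l=0}^j(1-2z/\beta)^l$ satisfies $g(0)=1$ and

$$g(B)=\frac{\beta}{2(j+1)}(I-U^{j+1})B^{-1}.$$

Hence $\|g(B)\|\le\bar\kappa/(j+1)$, which is less than $1/e$ for $j=\lfloor e\bar\kappa\rfloor$. □

**Remark.** A symmetric positive definite preconditioner $K=LL^T$ is included by passing to $\hat A=L^{-1}AL^{-T}$ and $\hat Z=L^TZ$. The deflated matrix becomes $\hat P\hat A=L^{-1}PAL^{-T}$, and (2.2) corresponds to a splitting of $H+tA^TK^{-1}A$. Residuals are then measured in the $K^{-1}$-norm.

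## 3. Subdomain deflation

A *decomposition into $m$ subdomains* is a partition of $\{1,\dots,n\}$ into $m$ nonempty sets, and the columns of $Z$ are their indicator vectors. Unlike [7], we do not require the sets to be connected. If $m=n$, the coarse solve is exact and our bounds are regarded as void.

### 3.1 Application to diagonally dominant matrices

Call a real matrix $A$ *dominant* if it is nonsingular and, for all $i$,

$$a_{ii}\ge\sum_{j\ne i}|a_{ij}|,\qquad a_{ii}\ge\sum_{j\ne i}|a_{ji}|.$$

No assumption is made on sparsity, coefficient contrast or the signs of off-diagonal entries. Fix $D=\operatorname{diag}(d_i)$ with $d_i\ge a_{ii}$, and put

$$\hat A=D^{-1/2}AD^{-1/2},\qquad\hat Z=D^{1/2}Z.$$

Other quantities with a hat refer to this pair. The choice $D=\operatorname{diag}(A)$ is Jacobi preconditioning, while a multiple of $I$ amounts to no preconditioning.

Let $\mathcal S$ be the set of matrices $X$ whose entrywise absolute value satisfies $|X|q\le q$ and $|X|^Tq\le q$, where $q=D^{1/2}\mathbf 1$. This set is closed and convex, contains $I$, and is stable under products and transposition. By the Schur test its members have norm at most one. For M-matrices, the next observation is familiar from [14].

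**Lemma 3.1** *If $A$ is dominant, then $I-\hat A\in\mathcal S$, $\hat H$ is positive definite, and $\hat\beta\le2$.*

**Proof.** The $i$th absolute row and column sums of $D-A$ are at most $d_i$, so $I-\hat A\in\mathcal S$. Expanding $\|v-\hat Av\|^2\le\|v\|^2$ gives $\|\hat Av\|^2\le2v^T\hat Hv$. Since $\hat A$ is nonsingular, the other two claims follow. □

For dominant matrices we therefore set

$$\bar\kappa=2/\sigma_{m+1}(\hat P\hat A). \tag{3.1}$$

This number bounds $\kappa_{\rm eff}(\hat P\hat A)$, and Lemma 2.3 applies with it.

If $A$ is also an M-matrix, splittings can be assembled locally. Let $H^*$ be the Neumann matrix of [7], that is, the block diagonal part of $H$ with its diagonal adjusted to give zero row sums. Assume its blocks are irreducible. Call the row $a_i^T$ of $A$ interior if it has sum zero and is supported in one subdomain. Then

$$A^*=H^*+t\sum_{i\ \rm interior}a_ia_i^T/d_i$$

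is block diagonal, has null space $\operatorname{span}\{Z\}$, and satisfies $A^*\preceq H+tA^TD^{-1}A$. The new term resembles streamline diffusion [5], but it enters only the analysis.

### 3.2 Application to convection with crosswind diffusion

**Example.** Let $X$ be lower bidiagonal, with $1$ on the diagonal and $-1$ below it, and let $Y=X+X^T$. On a square grid with $n$ points and spacing $h$, the upwind scheme for $u_x-hu_{yy}$ gives, up to a factor,

$$A=X\otimes I+I\otimes Y.$$

Lemma 3.1 with $D=3I$ shows that $\beta\le6$. Also

$$H\succeq I\otimes Y,\qquad A^TA=X^TX\otimes I+Y\otimes Y+I\otimes Y^2\succeq X^TX\otimes I.$$

Suppose the grid is tiled by boxes of $n_x\times n_y$ points, with $n_x,n_y\ge2$. Let $L_x$ and $L_y$ be block diagonal, with the Laplacians of paths on $n_x$ and $n_y$ points as blocks. Then $L_x\preceq X^TX$ and $L_y\preceq Y$, so $A^*=tL_x\otimes I+I\otimes L_y$ is admissible in (2.2). A path on $l$ points has spectral gap $4\sin^2(\pi/2l)\ge4/l^2$. Hence

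$$\lambda_{m+1}(A^*)\ge4\min\{t/n_x^2,\ 1/n_y^2\}.$$

For boxes with $n_x=n_y^2$, the choice $t=n_x$ gives $\sigma^*_{m+1}\ge1/n_x$. Therefore

$$\kappa_{\rm eff}(PA)\le\beta/\sigma^*_{m+1}\le6(n/m)^{2/3},$$

and GMRES needs $O((n/m)^{2/3})$ steps per digit.

For comparison, let $Z$ be arbitrary with $2m<n$. The span of the first $2m+1$ eigenvectors of $H$ contains a unit vector $x$ with $Z^Tx=Z^TAx=0$. For this vector,

$$x^TPAx=x^THx\le\lambda_{2m+1}(H)\le cm/n,$$

because $H=\frac12Y\otimes I+I\otimes Y$ and $\lambda_i(Y)\le\pi^2i^2/n$. So the field of values of $PA$ on its range always comes within $cm/n$ of the origin. By (2.3), no splitting with $t=0$ gives a bound below order $n/m$.

## 4. Selecting nearly optimal subdomains

We now construct a decomposition and a splitting for an arbitrary dominant $A$. In this section $\sigma_i=\sigma_i(\hat A)$, and $\Pi$ is the orthogonal projector onto $\operatorname{span}\{\hat Z\}$.

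### 4.1 Reduction to a symmetric matrix

The matrix $\hat H+t\hat A^T\hat A$ does not inherit diagonal dominance. A resolvent restores it.

**Lemma 4.1** *Let $\tau>0$, $R=\tau(\tau I+\hat A)^{-1}$ and $M=(R+R^T)/2$. Then $M\in\mathcal S$, the $i$th largest eigenvalue of $M$ lies in $(0,(1+\sigma_i^2/\tau^2)^{-1/2}]$, and*

$$I-M\preceq\frac2\tau\Big(\hat H+\frac1{2\tau}\hat A^T\hat A\Big). \tag{4.1}$$

**Proof.** The series $R=\sum_{l\ge0}\tau(1+\tau)^{-l-1}(I-\hat A)^l$ is a convex combination, so $R$ and $M$ belong to $\mathcal S$. Since $\tau I+\hat A$ has positive definite symmetric part, so does its inverse. Thus $M\succ0$.

We have $\|(\tau I+\hat A)v\|^2\ge\tau^2\|v\|^2+\|\hat Av\|^2$. Hence the $i$th largest singular value of $R$ is at most $(1+\sigma_i^2/\tau^2)^{-1/2}$. The min-max principle and $v^TMv\le\|v\|\|Rv\|$ transfer this bound to $M$.

Finally, let $w=v-Rv$, so that $\tau w+\hat Aw=\hat Av$. Multiplication by $w^T$ gives $w^T\hat Hw=w^T\hat Av-\tau\|w\|^2$. Multiplication by $v^T$ gives

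$$\begin{aligned}\tau v^Tw&=v^T\hat Hv-2v^T\hat Hw+w^T\hat Av\\&\le2v^T\hat Hv+w^T\hat Hw+w^T\hat Av\\&=2v^T\hat Hv+2w^T\hat Av-\tau\|w\|^2\le2v^T\hat Hv+\|\hat Av\|^2/\tau.\end{aligned}$$

Since $v^Tw=v^T(I-M)v$, this is (4.1). □

### 4.2 Construction of the subdomains

Let $T\in\mathcal S$ be symmetric with $0\preceq T\prec I$, and let $k\ge1$ be real. We assume one of two conditions.

- **(a)** The Frobenius norm satisfies $\|T\|_F^2\le k$. In this case put $\ell=1$.
- **(b)** At most $k$ eigenvalues of $T$ exceed $3/4$. In this case put $\ell=\log_2(2k)$.

Let $\Theta$ be the spectral projector for the eigenvalues above $3/4$, and let $r$ be its rank. In both cases

$$r\le2k,\qquad I-T\succeq\tfrac14(I-\Theta). \tag{4.2}$$

Write $w_{ij}=\sqrt{d_id_j}\,T_{ij}=s_{ij}|w_{ij}|$ with $s_{ij}=\pm1$. Then $g_i=d_i-\sum_j|w_{ij}|\ge0$. For points $f_1,\dots,f_n$ in a real Hilbert space with norm $|\cdot|$, define

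$$\mathcal E(f)=\sum_id_i|f_i|^2-\sum_{i,j}w_{ij}\langle f_i,f_j\rangle=\frac12\sum_{i,j}|w_{ij}||f_i-s_{ij}f_j|^2+\sum_ig_i|f_i|^2. \tag{4.3}$$

Since $T\succeq0$, we have $\mathcal E(f)\le\sum_i d_i|f_i|^2$.

The next lemma bounds a clustering error that is nowhere concentrated. Its case (b) combines Gaussian Fourier features [17] with a sum over scales in the manner of Assouad [3]. Gaussian maps produce a factor $\log k$ in a similar way in [9].

**Lemma 4.2** *There is a number $\Lambda\in[1,c\ell]$ with the following property. Let $f_1,\dots,f_n$ lie in a finite-dimensional Euclidean space, and let $\mathcal C=-\mathcal C$ be a finite subset containing $0$. Put*

$$\rho_i=\operatorname{dist}(f_i,\mathcal C),\qquad\delta_{ij}=\min_\pm|f_i\pm f_j|,\qquad S=\sum_id_i\rho_i^2,$$

*and write $i\sim j$ if $\delta_{ij}\le\frac14\min\{\rho_i,\rho_j\}$. If*

$$\sum_{j:\,j\sim i}d_j\rho_j^2\le4\quad\text{for all }i, \tag{4.4}$$

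*then $S\le\Lambda\mathcal E(f)+ck$.*

**Proof.** The function $\rho(x)=\operatorname{dist}(x,\mathcal C)$ is even and 1-Lipschitz, and $\rho(x)\le|x|$. In particular $|\rho_i-\rho_j|\le\delta_{ij}$. By (4.4), summing over ordered pairs,

$$\sum_{i\sim j}d_id_j\rho_i^2\rho_j^2\le4S. \tag{4.5}$$

*Case (a).* Write $S=\sum_{i,j}|w_{ij}|\rho_i^2+\sum_ig_i\rho_i^2$. If $i\not\sim j$, then $\rho_i\le5\delta_{ij}$. By (4.3), these pairs and the terms with $g_i$ contribute at most $50\mathcal E(f)$. If $i\sim j$, then $\rho_i\le\frac54\rho_j$. By Cauchy–Schwarz and (4.5), these pairs contribute at most

$$\tfrac54\sum_{i\sim j}|T_{ij}|\sqrt{d_id_j}\,\rho_i\rho_j\le\tfrac52\sqrt{kS}\le\tfrac12S+\tfrac{25}8k.$$

Thus $S\le100\mathcal E(f)+7k$.

*Case (b).* For $l\in\mathbb Z$ let $\chi_l(s)=\max\{0,2^l-|s-2^{l+1}|\}$. This function is nonzero only for $2^l<s<3\cdot2^l$. For each $s>0$, at most two of the values $\chi_l(s)$ are nonzero, and all are at most $s/2$. The one with $\frac54 2^l\le s<\frac52 2^l$ is at least $s/5$.

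Let $\xi$ be a centred Gaussian vector with covariance $\zeta I$, where $\zeta=32\ln(60\sqrt k)$. Define a map into the Hilbert space $\ell^2(\mathbb Z;L^2)$ by

$$\Psi(x)=\big(\chi_l(\rho(x))\sin(2^{-l}\langle\xi,x\rangle)\big)_{l\in\mathbb Z}.$$

Since $\chi_l\le2^l$, each component is $(1+\sqrt\zeta)$-Lipschitz into $L^2$. At most four components contribute to $\Psi(x)-\Psi(y)$, so $\Psi$ is $4\sqrt\zeta$-Lipschitz. It is also odd. By (4.3), the Gram matrix $\Gamma_{ij}=\sqrt{d_id_j}\langle\Psi(f_i),\Psi(f_j)\rangle$ therefore satisfies

$$\operatorname{tr}((I-T)\Gamma)=\mathcal E(\Psi(f))\le16\zeta\,\mathcal E(f).$$

We estimate its entries from

$$\mathbb E[\sin\langle\xi,x\rangle\sin\langle\xi,y\rangle]=\tfrac12\big(e^{-\zeta|x-y|^2/2}-e^{-\zeta|x+y|^2/2}\big).$$

Only scales with $2^l<\rho_i\le|f_i|$ occur in $\Psi(f_i)$. Hence

$$\Gamma_{ii}\ge\frac{1-e^{-2\zeta}}{50}d_i\rho_i^2\ge\frac{d_i\rho_i^2}{60},\qquad|\Gamma_{ij}|\le\tfrac14\sqrt{d_id_j}\,\rho_i\rho_j.$$

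For $i\not\sim j$, the scales that contribute have $2^{-l}\delta_{ij}>1/4$, so the second bound holds with an extra factor $e^{-\zeta/32}=1/(60\sqrt k)$. With (4.5) this gives $\sqrt k\,\|\Gamma\|_F\le\frac12\sqrt{kS}+S/240$. Since $\operatorname{tr}(\Theta\Gamma)\le\sqrt k\,\|\Gamma\|_F$, we obtain from (4.2)

$$\frac S{60}\le\operatorname{tr}\Gamma\le64\zeta\,\mathcal E(f)+\frac12\sqrt{kS}+\frac S{240}.$$

Finally $\frac12\sqrt{kS}\le S/240+15k$, so $S\le7680\zeta\,\mathcal E(f)+1800k$. □

To turn this scalar estimate into a matrix inequality, we use local search with the add and drop moves of facility location (see [2]). The objective is a barrier function, an idea inspired by [4].

**Lemma 4.3** *There is a decomposition into $m\le ck$ subdomains with $I-\Pi\preceq c\ell\,(I-T)$.*

**Proof.** If $r=0$, one subdomain suffices by (4.2). Otherwise choose $\Phi\in\mathbb R^{n\times r}$ such that $D^{1/2}\Phi$ spans the range of $\Theta$ and

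$$\Phi^TD^{1/2}(I-T)D^{1/2}\Phi=I. \tag{4.6}$$

Let $f_i^T$ be the rows of $\Phi$, and put $u=6\Lambda$.

*Step 1: the search.* A configuration consists of a set $J\subseteq\{1,\dots,n\}$ of centres and a label for each index $i$. The label is either $0$ or a signed centre $\pm j$ with $j\in J$. Correspondingly we set $p_i=0$ or $p_i=\pm f_j$. We require

$$\Sigma=\sum_id_i(f_i-p_i)(f_i-p_i)^T\prec uI,$$

and we define $\Delta=2^{-|J|}\det(I-\Sigma/u)\le1$. Initially every index is its own centre, so $\Delta=2^{-n}$.

For the current configuration let $G=(uI-\Sigma)^{-1}$, and give $\mathbb R^r$ the norm $|x|^2=x^TGx$. Put $e_i=d_i|f_i-p_i|^2$ and $\mathcal C=\{0\}\cup\{\pm f_j:j\in J\}$. We use the notation of Lemma 4.2 with this norm. Note that $d_i\rho_i^2\le e_i$.

A move replaces $p_i$ by $p_i'$ for $i$ in a set $O$, and increases $|J|$ by at most $\nu\in\{-1,0,1\}$. Its old and new costs are

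$$a=\sum_{i\in O}e_i,\qquad a'=\sum_{i\in O}d_i|f_i-p_i'|^2.$$

The new matrix $\Sigma'$ satisfies $G^{1/2}(uI-\Sigma')G^{1/2}=I+X-X'$, where $X,X'\succeq0$ have traces $a,a'$. If $a'<1$, this matrix is positive definite, and

$$\det(I+X-X')\ge\det(I-X')\big(1+\operatorname{tr}((I-X')^{-1}X)\big)\ge(1-a')(1+a).$$

We carry out any of the moves listed in Step 2 that violates

$$(1+a)(1-a')\le2^\nu\Big(1+\frac1{2n}\Big). \tag{4.7}$$

Such a move has $a'<1$ and multiplies $\Delta$ by more than $1+1/(2n)$. The search therefore stops after at most $2n^2$ moves, at a configuration for which all listed moves satisfy (4.7).

*Step 2: the moves and their consequences at termination.*

1. Make $i$ a centre and set $p_i'=f_i$. Here $\nu=1$ and $a'=0$, so $e_i\le2$.

2. Send $i$ to a nearest point of $\mathcal C$. Here $\nu=0$ and $a'=d_i\rho_i^2$, so
$$e_i\le(1+e_i)d_i\rho_i^2+\frac1{2n}\le3d_i\rho_i^2+\frac1{2n}.$$

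3. If (4.4) fails at $i$, collect indices $j\sim i$ into $O$ until $\sum_Od_j\rho_j^2$ first exceeds $4$. Make $i$ a centre and send each $j\in O$ to the nearer of $\pm f_i$. By item 1 the collected sum is at most $6$, so $a>4$ and $a'\le6/16$. Then $(1+a)(1-a')>3$, contrary to (4.7). Hence (4.4) holds.

4. For $j\in J$, let $U_j$ be the set of indices labelled $\pm j$. Let $\theta_j$ be the distance from $f_j$ to $\{0\}\cup\{\pm f_l:l\in J\setminus\{j\}\}$. Remove $j$ and relabel $U_j$ so that $|p_i-p_i'|=\theta_j$. Here $\nu=-1$, so $a'\ge1/4$. Writing $e(U)$ and $d(U)$ for sums over $U$, we have $a'\le2e(U_j)+2d(U_j)\theta_j^2$, and therefore
$$e(U_j)+d(U_j)\theta_j^2\ge1/8. \tag{4.8}$$

*Step 3: the total error.* Let $E=\sum_ie_i$. Then $E=\operatorname{tr}(G\Sigma)=u\operatorname{tr}G-r$, while $\mathcal E(f)=\operatorname{tr}G$ by (4.6). Item 2 and Lemma 4.2 give

$$E\le3S+\tfrac12\le3\Lambda\frac{E+r}u+ck=\frac{E+r}2+ck.$$

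Thus $E\le ck$ and $\mathcal E(f)\le ck$. It follows that

$$\mathcal E(p)\le2\mathcal E(f)+2\mathcal E(f-p)\le2\mathcal E(f)+2E\le ck.$$

*Step 4: the number of centres.* Let $z_j$ be the vector supported on $U_j$ whose entries are the signs of the labels, so that $p_i=\sum_jz_j(i)f_j$. We have $|f_j|\ge\theta_j$, and $|f_j\pm f_l|\ge\max\{\theta_j,\theta_l\}$ for distinct centres. Comparing the terms on the right of (4.3) one by one gives

$$\mathcal E(p)\ge\tfrac12\sum_{j\in J}\theta_j^2\,\mathcal E(z_j).$$

At most $16E$ centres have $e(U_j)\ge1/16$. The others form a set $J'$ on which $d(U_j)\theta_j^2>1/16$, by (4.8). The vectors $D^{1/2}z_j/\sqrt{d(U_j)}$, $j\in J'$, are orthonormal. So (4.2) yields

$$\mathcal E(p)\ge\frac1{32}\sum_{j\in J'}\frac{\mathcal E(z_j)}{d(U_j)}\ge\frac{|J'|-r}{128}.$$

Hence $|J|\le ck$. Take as subdomains the nonempty sets of indices with equal label. There are at most $2|J|+1$ of them.

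*Step 5: the matrix inequality.* Write $v\in\mathbb R^n$ as $v=\Phi y+v'$ with $\Theta D^{1/2}v'=0$. Then

$$\mathcal E(v)=\|y\|^2+\mathcal E(v'),\qquad\|D^{1/2}v'\|^2\le4\mathcal E(v').$$

The vector $\bar v$ with entries $p_i^Ty$ is constant on subdomains, and

$$\|D^{1/2}(\Phi y-\bar v)\|^2=y^T\Sigma y\le u\|y\|^2.$$

The triangle and Cauchy–Schwarz inequalities give $\|D^{1/2}(v-\bar v)\|^2\le(u+4)\mathcal E(v)$. Therefore $I-\Pi\preceq(u+4)(I-T)$. □

### 4.3 The resulting bound

**Theorem 4.4** *Let $A$ be dominant, let $\sigma_i=\sigma_i(\hat A)$, and let $1\le k<n$ be an integer. Each of the following bounds is achieved by a decomposition into $m$ subdomains, not necessarily connected.*

*(i) For every $\tau>0$ and every integer $N\ge1$,*

$$m\le c\Big(1+\sum_{i=1}^n(1+\sigma_i^2/\tau^2)^{-N}\Big),\qquad\bar\kappa\le\frac{cN}\tau.$$

*(ii) Without further assumptions,*

$$m\le ck,\qquad\bar\kappa\le\frac{c\,\log_2(2\min\{k,n/k\})}{\sigma_{k+1}}.$$

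*(iii) If $\sigma_i\ge\tau(i/k)^\alpha$ for all $i>k$, where $\tau>0$ and $0<\alpha\le1$, then*

$$m\le ck,\qquad\bar\kappa\le\frac c{\alpha\tau}.$$

*In each case $\kappa_{\rm eff}(\hat P\hat A)\le\bar\kappa$, and GMRES on the scaled deflated system reduces the residual by $\varepsilon\in(0,1)$ within $e\bar\kappa\lceil\ln(1/\varepsilon)\rceil$ steps.*

**Proof.** Take $M$ from Lemma 4.1 and let $T=M^N$. Then $T\in\mathcal S$, $0\preceq T\prec I$ and $I-T\preceq N(I-M)$. If $T$ satisfies (a) or (b), Lemma 4.3 and (4.1) give a decomposition with

$$\lambda(I-\Pi)\preceq\hat H+\frac1{2\tau}\hat A^T\hat A,\qquad\lambda=\frac\tau{c\ell N}\le\tau.$$

This is a splitting (2.2) with $t=1/(2\tau)$ and the block diagonal matrix $\hat A^*=\lambda(I-\Pi)$. The solution of $s+s^2/(2\tau)=\lambda$ is at least $\lambda/2$. Theorem 2.2 and (3.1) thus give $\bar\kappa\le c\ell N/\tau$.

By Lemma 4.1, $\|T\|_F^2\le\sum_i(1+\sigma_i^2/\tau^2)^{-N}$. Condition (a), with one plus this sum in place of $k$, proves (i).

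For (ii) let $\tau=\sigma_{k+1}$. With $N=\lceil\log_2(n/k)\rceil$, the sum in (i) is at most $k+n2^{-N}\le2k$. This gives the factor $\log_2(2n/k)$. With $N=1$, at most $k$ eigenvalues of $T$ exceed $2^{-1/2}<3/4$, so (b) gives the factor $\log_2(2k)$. Use the better decomposition.

For (iii) let $N=\lceil1/\alpha\rceil$. The sum in (i) is then at most $k+\sum_{i>k}(k/i)^2\le2k$. The final assertion follows from Lemmas 2.1, 2.3 and 3.1. □

**Corollary 4.5** *Let $A$ be dominant, $D=\operatorname{diag}(A)$ and $1\le k\le n/3$. There is a decomposition into at most $ck$ subdomains such that*

$$\kappa_{\rm eff}(\hat P\hat A)\le c\,\log_2(2\min\{k,n/k\})\ \kappa_{\rm eff}(P'\hat A)$$

*for every $P'=I-\hat AV(W^T\hat AV)^{-1}W^T$ with $V,W\in\mathbb R^{n\times k}$ and $W^T\hat AV$ nonsingular.*

**Proof.** The matrix $P'\hat A$ has corank $k$ and differs from $\hat A$ by a matrix of rank $k$. Hence $\sigma_{k+1}(P'\hat A)\le\sigma_{2k+1}$. Also $n=\operatorname{tr}\hat A\le\sum_i\sigma_i\le(n-k)\sigma_{n-k}+2k$, so

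$$\sigma_n(P'\hat A)\ge\sigma_{n-k}\ge1/2. \tag{4.9}$$

Thus $\kappa_{\rm eff}(P'\hat A)\ge1/(2\sigma_{2k+1})$. Apply Theorem 4.4(ii) with $2k$ in place of $k$. □

In particular, the loss stays bounded when $n$ grows with $n/k$ fixed. This corresponds to the refinement at fixed subdomain size studied in [7].

## 5. Further considerations

We now show that the two main estimates have the right order.

### 5.1 The logarithm cannot be removed

Hypercubes are a standard obstruction in spectral partitioning [9]. We combine several of them with the level-one inequality of Boolean analysis [16], whose short proof is included.

**Theorem 5.1** *Let $\gamma\ge1$, and let $k<n$ satisfy $h=\lfloor\log_2\min\{k,n/k\}\rfloor\ge20\gamma$. There is a dominant symmetric M-matrix $A$ of order $n$, with unit diagonal and $\sigma_{k+1}(A)\ge1/50$, such that every decomposition into $m\le\gamma k$ subdomains has $\kappa_{\rm eff}(PA)\ge h/12$.*

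**Proof.** Put $\eta=e^{-h/10}$ and $q=\lfloor k\eta\rfloor$. Since $k\eta\ge1$, we have $k\eta\le2q$. Also $q2^h\le n$. Form a graph of order $n$ from $q$ copies of the cube $\{\pm1\}^h$ and isolated vertices. Let $A$ be $I$ minus $1/(h+1)$ times its adjacency matrix.

Isolated vertices contribute the eigenvalue $1$. Each cube contributes $(2j+1)/(h+1)$ with multiplicity $\binom hj$. Since

$$q\sum_{j\le h/100}\binom hj\le q(100e)^{h/100}\le q/\eta\le k,$$

we have $\sigma_{k+1}(A)\ge1/50$. The linear functions on the individual cubes span a space $\mathcal V$ of dimension $qh$, on which $A$ acts as $3/(h+1)$. Let $\Pi_{\mathcal V}$ be its orthogonal projector.

Let $U$ be a subset of one cube, of density $p>0$. Let $\mu$ be the mean over $U$ of $\theta^Tx$, where $\|\theta\|=1$. The mean of $e^{\mu\theta^Tx}$ over the cube is at most $e^{\mu^2/2}$, so Jensen's inequality gives $e^{\mu^2}\le e^{\mu^2/2}/p$. Maximizing over $\theta$, we find

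$$\|\Pi_{\mathcal V}\mathbf 1_U\|^2/|U|\le2p\ln(1/p)\le2(p\ln(1/\eta)+\eta).$$

For a subdomain $\Omega$, sum over its intersections with the cubes. Each has density at most $p_\Omega$, the number of cube vertices in $\Omega$ divided by $2^h$. So the last bound holds for $\Omega$ with $p=p_\Omega$. As $\sum_\Omega p_\Omega=q$, the orthogonal projector $\Pi$ onto $\operatorname{span}\{Z\}$ satisfies

$$\operatorname{tr}(\Pi\,\Pi_{\mathcal V})\le2(qh/10+m\eta)\le2q(h/10+2\gamma)\le qh/2.$$

Some unit vector $v\in\mathcal V$ therefore has $\|\Pi v\|^2\le1/2$. Since $0\preceq PA\preceq A$,

$$\tfrac12\sigma_{m+1}(PA)\le v^TPAv\le3/(h+1).$$

Finally $m\le\gamma2^{-h}n\le n/3$, so $\sigma_n(PA)\ge1/2$ by (4.9). □

### 5.2 Weak nonsymmetry

In the symmetric case, $O(\sqrt{\kappa_{\rm eff}})$ steps per digit suffice. Frank and Vuik [7] report that weakly nonsymmetric problems behave similarly in practice. In the worst case, however, the linear dependence in Lemma 2.3 is necessary for arbitrarily small skew parts.

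**Theorem 5.2** *Let $\kappa>1$, $j\ge1$ and $\varepsilon\in(0,1)$. There are a dominant M-matrix $A$ with constant diagonal and $\|A-A^T\|\le\varepsilon\|A\|$, a decomposition into pairs with $\beta/\sigma_{m+1}(PA)\le\kappa+\varepsilon$, and an initial residual $r_0\neq0$, such that deflated GMRES has*

$$\|r_j\|\ge(1-\varepsilon)\Big(\frac{\kappa-1}{\kappa+1}\Big)^j\|r_0\|.$$

**Proof.** Take $m$ pairs of unknowns $(x_i,y_i)$, indexed modulo $m$, as subdomains. For $\mu,\delta,\eta>0$, let the two rows of $A$ for pair $i$ be

$$\mu(x_i-y_i)+(1+\delta)(x_i-y_{i-1})+\eta x_i,$$
$$(\mu+\delta)(y_i-x_i)+(y_i-x_{i+1})+\eta y_i.$$

Then $A$ is dominant, $\|A\|\ge1$ and $\|A-A^T\|\le2\delta$.

In the basis of normalized pair differences, $PA$ acts on $\operatorname{span}\{Z\}^\perp$ as a real circulant matrix. Its eigenvalue at an $m$th root of unity $\omega$ is a Schur complement of the $2\times2$ symbol of $A$, namely the determinant divided by half the sum of the entries. For $\omega\ne1$, this tends as $\eta\to0$ to

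$$\varphi(\omega)=2\,\frac{\mu(1-\omega)+(1+\delta)(\mu+\delta)(1-\bar\omega)}{(1-\omega)+(1+\delta)(1-\bar\omega)}=2\mu+\frac{2\delta(1+\delta)}{1+\delta-\omega}.$$

For $\omega=1$ the eigenvalue is $2(1+\mu+\delta)+\eta$, so the last expression gives its limit too.

The map $\varphi$ takes the unit circle to the circle with diameter $[\varphi(-1),\varphi(1)]$. As $\mu$ runs from $0$ to $\infty$, the ratio $\varphi(1)/\varphi(-1)$ falls from $(2+\delta)/\delta$ to $1$. Fix a small $\delta\le\varepsilon/2$ and choose $\mu$ to make this ratio $\kappa$. Lemma 3.1 gives $\beta\le\varphi(1)+2\eta$, so the bound on $\beta/\sigma_{m+1}(PA)$ holds for small $\eta$.

Let $z_0$ and $\varrho$ be the centre and radius of the circle, and let $\nu$ be the harmonic measure of its exterior at $0$. If $g$ has degree at most $j$ and $g(0)=1$, then $g(z)/(z-z_0)^j$ is analytic in the exterior, including infinity. Its value at $0$ is its $\nu$-mean. Hence

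$$\|g\|_{L^2(\nu)}\ge(\varrho/z_0)^j=\Big(\frac{\kappa-1}{\kappa+1}\Big)^j.$$

The measure $\nu$ has a positive continuous density and is invariant under conjugation. We can therefore choose real unit vectors $r_0\perp\operatorname{span}\{Z\}$ whose spectral measures converge weakly to $\nu$, as first $\eta\to0$ and then $m\to\infty$. For a normal matrix, $\|r_j\|$ is the minimum of the $L^2$-norm of $g$ in the spectral measure of $r_0$. This minimum depends continuously on the moment matrix of order $j+1$, whose limit is positive definite. The claim follows. □

## 6. Conclusions

The splitting bound of Frank and Vuik extends to the singular values of matrices with positive definite symmetric part, and the term $tA^TA$ lets convection improve it. For dominant matrices, after diagonal scaling, $O(k)$ piecewise constant vectors match any $k\le n/3$ deflation vectors in effective condition number, up to a factor $O(\log(2\min\{k,n/k\}))$. Both the logarithm in Theorem 4.4 and the linear GMRES estimate have the best possible order in the worst case.

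The general construction has practical limitations. Its subdomains may be disconnected, and its constants are large. It requires a dense eigendecomposition followed by at most $2n^2$ moves of polynomial cost. We do not claim a fast setup procedure, and we report no numerical experiments.

## References

1. A. Ali, J. J. Brannick, K. Kahl, O. A. Krzysik, J. B. Schroder, and B. S. Southworth. Generalized optimal AMG convergence theory for nonsymmetric and indefinite problems. *SIAM J. Sci. Comput.*, pages S89–S111, 2025.
2. V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 33:544–562, 2004.
3. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.
4. J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.
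5. A. N. Brooks and T. J. R. Hughes. Streamline upwind/Petrov–Galerkin formulations for convection dominated flows with particular emphasis on the incompressible Navier–Stokes equations. *Comput. Methods Appl. Mech. Engrg.*, 32:199–259, 1982.
6. S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.
7. J. Frank and C. Vuik. On the construction of deflation-based preconditioners. Report MAS-R0009, CWI, Amsterdam, 2000.
8. K. Kahl and H. Rittich. The deflated conjugate gradient method: convergence, perturbation and accuracy. arXiv:1209.1963.
9. J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61(6), Article 37, 2014.
10. T. Manteuffel and B. S. Southworth. Convergence in norm of nonsymmetric algebraic multigrid. *SIAM J. Sci. Comput.*, 41:S269–S296, 2019.
11. R. Nabben and L. Rooch. Optimal transfer operators for nonsymmetric two-grid methods. arXiv:2604.21648.
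12. A. Napov and Y. Notay. An algebraic multigrid method with guaranteed convergence rate. *SIAM J. Sci. Comput.*, 34:A1079–A1109, 2012.
13. R. A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.*, 24:355–365, 1987.
14. Y. Notay. Aggregation-based algebraic multigrid for convection-diffusion equations. *SIAM J. Sci. Comput.*, 34:A2288–A2316, 2012.
15. Y. Notay. Analysis of two-grid methods: the nonnormal case. *Math. Comp.*, 89:807–827, 2020.
16. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
17. A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems 20*, 2007.
18. N. Spillane and D. B. Szyld. New convergence analysis of GMRES with weighted norms, preconditioning and deflation, leading to a new deflation space. arXiv:2312.13625.
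19. N. Spillane and D. B. Szyld. Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating. arXiv:2504.05723.
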